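# LOWER BOUNDS FOR TILE PATTERN ELIMINATION IN THE PROBLEM OF PACKING EQUAL CIRCLES IN A SQUARE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimality proofs of Markót and Csendes for packing $n$ equal circles in a square divide the square into tiles and eliminate tile combinations by solving smaller subproblems. The paper studies how small these subproblems can be. For every large $n$ we give a regular tiling with at most $3n$ tiles in which $\exp(\Omega(\sqrt n\log n))$ combinations contain no optimal packing, yet survive all reductions based on subproblems of at most $cn^{3/4}$ points. This holds even if the subproblems are solved exactly and their results are propagated any number of times. For subproblems made of consecutive columns, a fixed fraction of all columns of this tiling is needed, which is the best possible order. A weaker polynomial bound, without propagation, is proved for every admissible regular tiling with $O(n)$ tiles. The main tool is a geometric theorem: any $m$ points with mutual distances at least $1$ can be moved by at most $\delta\le 1/4$ so that no distance decreases and all distances become at least $1+c(\delta^2/m)^{2/3}$. For such motions and $\delta\ge 1/m$, this order is sharp.

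**Key words.** circle packing, optimality proof, tiling, local consistency, lower bound, power diagram

**AMS subject classifications.** 52C15, 52C25, 65G30, 90C26

## 1. Introduction.

A computer-aided optimality proof for circle packing has to exclude an enormous number of tile combinations. Markót and Csendes [11] made this possible for 28, 29, and 30 circles by observing that most combinations fail for a local reason. A small pattern of tiles is examined once, and the result is used in every combination that contains it. It is natural to ask how far this idea can be taken if the patterns are chosen as cleverly as possible and the cost of solving them is ignored.

We prove that the elimination cannot stay local as $n$ grows. For suitable regular tilings it needs patterns of $\Omega(n^{3/4})$ tiles, and patterns that cover or surround a fixed fraction of the square. The second bound has the best possible order. For the first, we leave open whether $3/4$ can be raised to $1$. All the bounds are asymptotic, with very small constants, and they say nothing about a particular small instance.

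In §2 we state the problem and review earlier work, and §3 defines the class of elimination procedures considered. The next two sections contain the geometry: §4 shows how much an arbitrary packing can be expanded by small displacements, and §5 gives a stronger bound for thin subsets of the triangular lattice. The lower bounds are derived in §6, where the main result is Theorem 6.2.

## 2. Problem definition and history.

As usual, we work with the equivalent point packing problem

$$d_n=\max_{z_1,\dots,z_n\in[0,1]^2}\ \min_{i\ne j}|z_i-z_j|. \tag{2.1}$$

Oler's inequality [13] states that a compact convex set of area $A$ and perimeter $P$ contains at most $2A/\sqrt3+P/2+1$ points with mutual distances at least $1$. For a square of side $X$ this number is at most

$$\tfrac{2}{\sqrt3}(X+1)^2. \tag{2.2}$$

Conversely, by averaging, some translate of the triangular lattice of spacing $d$ has at least $2/(\sqrt3d^2)$ points in the unit square. Letting $d$ decrease to $d_n$, we obtain

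$$\frac{2}{\sqrt3\,d_n^2}\le n\le\frac{2}{\sqrt3\,d_n^2}(1+d_n)^2. \tag{2.3}$$

In particular, $1/\sqrt n\le d_n\le 2/\sqrt n$ for large $n$.

Nurmela and Östergård [12] reached $n=27$ by treating tile combinations one at a time. Elimination by subproblems was introduced in [11], and Markót [10] refined the method to solve $n=31,32,33$. Limitations have been proved for a different family of methods: Khajavirad [8], settling conjectures of Anstreicher [1], showed that several linear and semidefinite relaxations of (2.1) are weak. Those results do not apply when the nonconvex subproblems are solved exactly. We know of no earlier lower bound on the size of the subproblems needed in [11].

Choosing well separated points from prescribed regions has been studied algorithmically under the names *distant representatives* [5] and *spreading points* [4]. We need an extremal version: how much can the minimum distance of $m$ points always be increased by small displacements? Dilating each cluster of nearby points gains an amount of order $1/m$, which would give only $\Omega(\sqrt n)$ in our application. Moving a single point may gain nothing even in a very sparse packing, as the locally jammed packings of Böröczky [3] and Kahle [7] show.

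Two known ideas enter our proofs. One is the existence of power diagrams with prescribed cell areas, for which see Aurenhammer, Hoffmann, and Aronov [2]. The other is that of pushing blocks of a lattice packing into a gap in order to open new gaps, used by G., K., and W. Kuperberg [9].

## 3. Elimination by subproblems.

A *regular tiling* divides the unit square into $k$ rows and $l$ columns of congruent closed rectangles. Fix a *cutoff* $\tau>0$, denoted by $\tilde f_0$ in [11]. The tiling is *admissible* if its tiles have diameter less than $\tau$. A *combination* is a set of $n$ tiles $T_1,\dots,T_n$. A *pattern* is a nonempty subset of it, identified with an index set $I$.

An elimination procedure maintains a remaining region $R_i\subseteq T_i$ for each tile, starting from $R_i=T_i$. A *solution on $I$* is a choice of points $z_i\in R_i$, $i\in I$, with mutual distances at least $\tau$. A pattern is *feasible* if it has a solution when the regions are full tiles.

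DEFINITION 3.1. *A* reduction step on $I$ *replaces each $R_i$, $i\in I$, by any subset of $T_i$ that contains all points $z_i$ occurring in solutions on $I$. The combination is* eliminated *when some region becomes empty.*

This is a form of local consistency in the sense of constraint satisfaction [6]. The cutoff test and the method of active areas in [11] consist of steps with $|I|=2$. An application of Theorem 6.1 or Corollary 6.2 of [11] is a step on the pattern concerned. It does not matter how much branching was used to solve that pattern, or from which congruent copy the result was taken. The algorithms *Grow* and *Join* of [11] combine such steps on consecutive columns. Running branch-and-bound on a whole combination is a step with $|I|=n$.

We measure a pattern both by its cardinality and by its extent.

DEFINITION 3.2. *The* footprint *of a pattern is the set of points within distance $d_n$ of its tiles, together with the bounded components of the complement of this set.*

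## 4. Expanding an arbitrary packing.

We call a displacement of a finite point set an *expansion* if no distance decreases.

THEOREM 4.1. *Let $p_1,\dots,p_m\in\mathbb R^2$ have mutual distances at least $1$, and let $K\subset\mathbb R^2$ be a compact set of area $V>0$. There are $u_1,\dots,u_m\in K$ such that $p_i\mapsto p_i+u_i$ is an expansion and*

$$|(p_i+u_i)-(p_j+u_j)|^2\ge 1+s\quad(i\ne j),\qquad s=\min\Big\{\frac14,\Big(\frac{V}{4m}\Big)^{2/3}\Big\}.$$

*Proof.* We first partition $K$ by a power diagram with cells of equal area, recalling the argument of [2]. For $b\in\mathbb R^m$ put

$$\Psi(b)=\int_K\max_i(u\cdot p_i+b_i)\,du-\frac Vm\sum_i b_i .$$

Adding a common constant to the $b_i$ does not change $\Psi$. On the hyperplane $\sum b_i=0$ we have $\Psi(b)\ge V\max b_i-\text{const}$. Hence $\Psi$ attains its minimum.

At a minimizer, let $C_i$ be the set of $u\in K$ where the $i$th term is maximal. Ties occur only on finitely many lines, so $\partial\Psi/\partial b_i=\operatorname{area}(C_i)-V/m$. Thus every $C_i$ has area $V/m$. Adding the inequalities that define $C_i$ and $C_j$ gives

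$$(u-u')\cdot(p_i-p_j)\ge0\qquad(u\in C_i,\ u'\in C_j). \tag{4.1}$$

Consequently every choice $u_i\in C_i$ is an expansion. It remains to separate the *close* pairs, those with $|p_i-p_j|^2<1+s$.

Each point belongs to at most six close pairs. Indeed, the convex function $r_1^2+r_2^2-\frac65r_1r_2$ is at most $1$ on $[1,\sqrt5/2]^2$, as one checks at the corners. By the law of cosines, two close neighbours of a point therefore subtend an angle of at least $\arccos\frac35>2\pi/7$.

Choose $u_1,u_2,\dots$ in turn. Suppose that $u_j$ has been chosen and that $p_i,p_j$ is a close pair. For $u\in C_i$ write $u-u_j=(\alpha,\beta)$ in an orthonormal frame whose first vector points along $p_i-p_j$. By (4.1), $\alpha\ge0$. The choice $u_i=u$ gives a squared distance of at least $(1+\alpha)^2+\beta^2$, so it can fail for this pair only if

$$\alpha\ge0,\qquad 2\alpha+\alpha^2+\beta^2<s.$$

The area of this set is strictly less than

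$$\int_{-\sqrt s}^{\sqrt s}\frac{s-\beta^2}{2}\,d\beta=\frac23s^{3/2}.$$

At most six such sets must be avoided, and their total area is less than $4s^{3/2}\le V/m$. Hence a suitable $u_i\in C_i$ exists. □

For a disc $K$ of radius $\delta\le1/4$ the gain is $s=(\pi/4)^{2/3}(\delta^2/m)^{2/3}$. The next example shows that only the constant can be improved.

PROPOSITION 4.2. *Let $1/m\le\delta\le1/4$ and $\sigma=(\delta^2/m)^{2/3}$. There is a set of at most $m$ points with minimum distance $1$ such that every expansion moving each point by at most $\delta$ leaves some squared distance at most $1+48\sigma$.*

*Proof.* Let $t=\lfloor(\delta m)^{1/3}\rfloor$ and $L=\lfloor m/t\rfloor$. Then $m/t\ge4$, so $L-1\ge m/(2t)$. Take the points $(i,3Ltj)$ with $1\le i\le L$ and $1\le j\le t$, which form $t$ rows.

Consider an expansion with displacements $u_p$, and for a pair $p,q$ write $\Delta=u_q-u_p$. If $p$ is in row $j$ and $q$ is in row $j+1$, then $2(q-p)\cdot\Delta+|\Delta|^2\ge0$ gives $6Lt\Delta_y\ge-4L\delta-4\delta^2$. Thus $\Delta_y\ge-\delta/t$.

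Let $[a_j,b_j]\subseteq[-\delta,\delta]$ be the smallest interval containing the vertical displacements in row $j$. We have shown that $a_{j+1}\ge b_j-\delta/t$, so $\sum(b_j-a_j)\le3\delta$. In some row, therefore, all pairs have $|\Delta_y|\le3\delta/t\le6\sqrt\sigma$. Some consecutive pair of that row, taken from left to right, has $\Delta_x\le2\delta/(L-1)\le4\sigma$. Since $|\Delta_x|\le1/2$, its squared distance is at most $1+12\sigma+36\sigma$. □

The locally jammed packings in [7] have only $O(L)$ circles of unit diameter in a square of side $L$. Theorem 4.1 shows that a packing which cannot be improved by simultaneous moves of a fixed size needs $\Omega(L^{3/2})$ circles.

COROLLARY 4.3. *Let $0<r<L/20$. If a square of side $L$ contains $m\le\sqrt r\,L^{3/2}/12$ points with minimum distance $1$, then their minimum distance can be increased within the square by changing each coordinate by at most $2r$.*

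*Proof.* Theorem 4.1 with $K=[-r,r]^2$ gives $1+s>1+5r/L\ge(1+2r/L)^2$. Now contract towards the centre of the square by the factor $L/(L+2r)$. □

## 5. Expanding thin subsets of the triangular lattice.

Let $\Lambda$ be the lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$, and let $E$ be the set of its six unit vectors. A *lattice line* is a line through a point of $\Lambda$ with direction in $E$. For a finite set $S\subset\Lambda$, let $G(S)$ be the plane graph on $S$ whose edges are the segments of length $1$. Nonadjacent points are at distance at least $\sqrt3$.

DEFINITION 5.1. *The set $S$ is* $(\rho,\varepsilon)$-inflatable *if there are vectors $u_p$, $p\in S$, with $|u_p|\le\rho$ such that the points $p+u_p$ have mutual distances at least $1+\varepsilon$.*

Here long distances are allowed to decrease. This permits a bound that does not depend on the number of points.

THEOREM 5.2. *For every $\rho\in(0,1/4]$ there is $\kappa(\rho)>0$ with the following property. If $\lambda\ge2$ is an integer and every open disc of radius $\lambda$ meets the unbounded face of $G(S)$, then $S$ is $(\rho,\kappa(\rho)/\lambda)$-inflatable.*

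We shall break $S$ into pieces of diameter $O(\lambda)$ in a bounded number of moves, and then dilate each piece.

Let $G$ be a spanning subgraph of $G(S)$. A *slip* of $G$ is a family of vectors $v_p$, $p\in S$, with $|v_p|\le1$, such that every edge $pq$ of $G$ satisfies either

$$v_p=v_q,\qquad\text{or}\qquad |v_p-v_q|=1\ \text{ and }\ (v_p-v_q)\cdot(p-q)\ge0.$$

*Performing* the slip means deleting the edges of the second kind. The vertices stay where they are.

LEMMA 5.3. *Suppose that $N$ successive slips turn $G(S)$ into a graph whose components have Euclidean diameter at most $D$, where $D\ge1$. Then, for $0<\rho\le1/4$, the set $S$ is $(\rho,\gamma/D)$-inflatable, where $\gamma>0$ depends only on $N$ and $\rho$.*

*Proof.* Let $v^1,\dots,v^N$ be the slips. Choose a root in each final component, and put $v_p^{N+1}=(p-o_p)/D$, where $o_p$ is the root of the component of $p$. Define

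$$t_1=\rho/2,\qquad t_{j+1}=t_j^2/16,\qquad u_p=\sum_{j=1}^{N+1}t_jv^j_p,\qquad\gamma=t_{N+1}.$$

Then $|u_p|\le\rho$.

Suppose that an edge is deleted by the $j$th slip. The terms before the $j$th do not change its edge vector. The $j$th term raises its length to at least $\sqrt{1+t_j^2}\ge1+t_j^2/3$, and the later terms change the length by at most $4t_{j+1}=t_j^2/4$. The final length is thus at least $1+t_j^2/12\ge1+\gamma$.

An edge that is never deleted gets length $1+\gamma/D$. Nonadjacent points remain at distance at least $\sqrt3-2\rho>1+\gamma$. □

Call a polygonal path *free* if it meets no vertex or edge of the current graph. A *bridge* is a polygonal path of one, two, or three segments with the following properties:

- the directions of the segments are consecutive members of $E$, in either cyclic order;
- no segment lies on a lattice line;
- if there are three segments, the middle one is longer than $1$.

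LEMMA 5.4. *Suppose that the endpoints of a bridge $\Gamma$ are joined by a free path $\Pi$, and that a closed disc $B$ contains both paths. Then $\Gamma$ can be made free by two slips that vanish outside $B$.*

*Proof.* Prolong $\Gamma$ at both ends to infinity, obtaining a curve $\Gamma'$. It contains no lattice point. After a symmetry of $\Lambda$, it is the graph of a concave function $\varphi$ with slopes in $\{\sqrt3,0,-\sqrt3\}$ and with a horizontal piece longer than $1$. Let $U^+$ and $U^-$ be the open regions above and below it.

Along a nonhorizontal lattice edge, traversed upwards, $y-\varphi(x)$ is nondecreasing and has at most one zero. Along a horizontal lattice line, the set where $\varphi(x)\ge y$ is empty or is an interval longer than $1$, and equality holds only at its endpoints. Hence an edge that meets $\Gamma'$ does so exactly once. Such an edge has ends $p\in U^+$ and $q\in U^-$, and $p$ is not lower than $q$.

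Let $A^\pm$ be the set of points of $S$ in bounded components of $U^\pm\setminus\Pi$. Since $\Pi$ is free, an edge of the current graph that leaves $A^+$ or $A^-$ must cross $\Gamma'$. It follows that assigning $(0,1)$ to $A^+$ and zero elsewhere is a slip, and so is assigning $(0,-1)$ to $A^-$ and zero elsewhere. Outside $B$, the curve $\Gamma'$ consists of two disjoint rays, which divide the exterior of $B$ into two unbounded connected sets. Thus $A^\pm\subset B$.

Finally, let an edge $pq$ of the current graph cross $\Gamma$, with $p\in U^+$. The winding numbers of the closed curve $\Gamma\cup\Pi$ about $p$ and $q$ differ by one. So one of these points lies in a bounded component of the complement of $\Gamma\cup\Pi$. Therefore $p\in A^+$ or $q\in A^-$, and one of the two slips deletes the edge. □

*Proof of Theorem 5.2.* Write $B(x,r)$ for the closed disc with centre $x$ and radius $r$. Fix $x\in\mathbb R^2$. We claim that 78 slips vanishing outside $B(x,9\lambda)$ suffice to surround $B(x,\lambda)$ by a free hexagon of diameter $10\lambda$.

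Choose a point $a\in B(x,\lambda)$ in the unbounded face and on no lattice line. Follow a free path from $a$ until it first reaches distance $8\lambda$ from $a$, at a point $b$. After a small change along that circle, $b$ also lies on no lattice line. Write $b-a=\alpha e_0+\beta e_1$ with consecutive $e_0,e_1\in E$ and $\alpha\ge\beta\ge0$. Then $4\lambda\le\alpha\le8\lambda$. The path through $a$, $a+\alpha e_0$, $b$ is a bridge, and Lemma 5.4 makes it free.

Put $z=a+2\lambda e_0$. No point of $z+\lambda\Lambda$ lies on a lattice line. Let $Z_j$ be the boundary of the hexagon with vertices $z+j\lambda e$, $e\in E$. The diagonal of $Z_2$ from $a$ to $a+4\lambda e_0$ is now free, and the two halves of $Z_2$ are bridges over it. Two more applications of the lemma make $Z_2$ free.

Suppose that $Z_j$ is free, where $j\ge2$. For each of the six consecutive pairs $e,e'\in E$, the path through

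$$z+j\lambda e,\qquad z+j\lambda e+\lambda e',\qquad z+\lambda e+j\lambda e',\qquad z+j\lambda e'$$

is a bridge over a side of $Z_j$. Make these six bridges free. Their middle segments cover $Z_{j+1}$ except for six corners. Each corner is a bridge of two segments whose endpoints are now joined by a free path through a vertex of $Z_j$. So twelve applications of the lemma make $Z_{j+1}$ free.

After $1+2+3\cdot12=39$ applications, all inside $B(x,9\lambda)$, the hexagon $Z_5$ is free. Its inradius exceeds $4\lambda$ and $|z-x|\le3\lambda$, so it surrounds $B(x,\lambda)$. This proves the claim.

The discs $B(x,\lambda)$ with $x\in\lambda\mathbb Z^2$ cover the plane. Divide their centres into 400 classes modulo $20\lambda\mathbb Z^2$. Within a class, the discs $B(x,9\lambda)$ are more than distance $1$ apart, so their slips can be added and performed simultaneously. Deleting edges preserves both the hypothesis and all free paths, so the classes can be treated in turn. After $400\cdot78$ slips, every component has diameter at most $10\lambda$. Lemma 5.3 completes the proof. □

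## 6. Lower bounds for the elimination procedure.

**6.1. Regions that cannot be reduced.** Feasibility of all small patterns is not enough for a lower bound, because repeated steps might shrink the regions until one becomes empty. We therefore exhibit regions from which no point is ever removed. From now on let

$$H=\{\omega\in\mathbb R^2:\ e\cdot\omega\le1/6\ \text{ for all }e\in E\},\qquad\rho=1/4000.$$

LEMMA 6.1. *Let $S\subset\Lambda$ be $(\rho,\varepsilon)$-inflatable, where $\varepsilon\le\rho$. For every $p\in S$ and every $\omega\in H$ there are points $z_q\in q+H$, $q\in S$, with $z_p=p+\omega$ and with mutual distances at least $1+\varepsilon$.*

*Proof.* By symmetry, assume that $\omega=\alpha e+\beta e'$ with $\alpha,\beta\ge0$, where $e=(1/2,\sqrt3/2)$ and $e'=(-1/2,\sqrt3/2)$. Then $\alpha,\beta\le1/6$. Put $a=(\sqrt3/2,-1/2)$, $b=(-\sqrt3/2,-1/2)$, and $t=1/18$. Define $g_p=0$ and

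$$g_q=t\,a\,\mathbf 1[a\cdot(q-p)\ge0]+t\,b\,\mathbf 1[b\cdot(q-p)\ge0]\qquad(q\ne p).$$

These vectors have three properties.

1. We have $(g_q-g_{q'})\cdot(q-q')\ge0$ for all $q,q'\in S$, since this holds for each of the two summands.
2. They have length at most $t$, and distinct values differ by at least $t$.
3. We have $g_q\ne0$ for every neighbour $q$ of $p$. Indeed, both indicators vanish only if $q-p$ lies in the open cone between $e$ and $e'$, and this cone contains no member of $E$.

Let $u_q$ be the vectors of Definition 5.1. Put $z_p=p+\omega$ and

$$z_q=q+\omega+g_q-(0,2\rho)+u_q\qquad(q\ne p).$$

Since $e\cdot g_q\le0$, we have $e\cdot(z_q-q)\le1/6-\sqrt3\rho+\rho<1/6$ for $q\ne p$, and the same holds for $e'$. The other four vectors of $E$ have inner product at most $1/12$ with $\omega$, and hence at most $1/12+t+3\rho<1/6$ with $z_q-q$. Thus $z_q\in q+H$.

If $q,q'$ are adjacent and $g_q=g_{q'}$, then neither is $p$, by property 3. In this case $|z_q-z_{q'}|=|q+u_q-q'-u_{q'}|\ge1+\varepsilon$. For every other pair, properties 1 and 2 give

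$$|q+g_q-q'-g_{q'}|^2\ge|q-q'|^2+|g_q-g_{q'}|^2\ge1+t^2.$$

Hence $|z_q-z_{q'}|\ge1+t^2/3-3\rho\ge1+\rho$. □

**6.2. Checkerboard combinations.** The parameter $\eta$ in the next theorem measures the compression of a triangular lattice. The theorem covers the cutoffs $\tau\le d_n$ used in optimality proofs, as well as the larger ones used to certify an upper bound on $d_n$.

THEOREM 6.2. *There are absolute constants $C>1>c>0$ such that the following holds whenever $C/\sqrt n\le\eta\le c$. There is a regular tiling with at most $3n$ tiles, each of diameter less than $(1-\eta/2)d_n$, in which at least $\eta^{-\eta n}$ combinations have both of these properties.*

(a) *The combination contains no packing with minimum distance greater than $(1-1/(2\sqrt n))\,d_n$.*

(b) *For any cutoff $\tau\le(1+\eta)d_n$, the combination survives every finite sequence of reduction steps in which each pattern satisfies at least one of the following:*

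- (i) *it has at most $c\,\eta^{-3/2}$ tiles;*
- (ii) *its footprint contains no open disc of radius $c\,d_n/\eta$.*

*Proof.* We choose first $C$ large and then $c$ small. In particular, $n\ge(C/c)^2$ is large. The constants in the $O$-terms are absolute.

*The tiling.* Let $l=\lceil2(1+\eta)/d_n\rceil$, let $k$ be the integer nearest to $l/\sqrt3$, and put $h=2/l$. Then

$$1+\eta\le d_n/h\le1+2\eta. \tag{6.1}$$

A tile has width $h/2$ and height $(\sqrt3h/2)(1+O(n^{-1/2}))$. Its diameter is therefore $h(1+O(n^{-1/2}))<(1-\eta/2)d_n$. By (2.3),

$$kl=2(1+\eta)^2n\,(1+O(n^{-1/2}))\le3n.$$

Call the tile in column $i$ and row $j$ *black* if $i+j$ is even and the tile does not touch the boundary of the square. There are $kl/2-O(\sqrt n)\ge n+r$ black tiles, where $r=\lceil\eta n\rceil$. Since $\eta^2n\ge1$, the number of combinations of black tiles is at least

$$\binom{n+r}{r}\ge\Big(\frac{n+r}{r}\Big)^r\ge\eta^{-\eta n}.$$

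Fix any one of them.

*Property* (a). The black tiles lie in a square of side $1-h$. A packing of $n$ points in them thus has minimum distance at most $(1-h)d_n$, and $h\ge d_n/2\ge1/(2\sqrt n)$.

*Property* (b). To the black tile $T$ in column $i$ and row $j$ assign the point

$$p_T=\Big(\big(i-\tfrac12\big)\frac h2,\ \ \frac12+\big(j-\tfrac{k+1}2\big)\frac{\sqrt3\,h}{2}\Big).$$

These points lie in a translate of $h\Lambda$. The point $p_T$ has the same first coordinate as the centre of $T$, and the second coordinates differ by at most

$$\frac k2\Big|\frac{\sqrt3}{l}-\frac1k\Big|\le\frac{\sqrt3\,h}{8}.$$

The hexagon $hH$ has half-width $h/6<h/4$ and half-height $h/(3\sqrt3)$. We have $\sqrt3/8+1/(3\sqrt3)<0.41$, while the half-height of a tile exceeds $0.43h$. Hence $p_T+hH\subset T$.

Consider a pattern satisfying (i) or (ii). Translate its points $p_T$ and scale them by $1/h$ to obtain a set $S\subset\Lambda$. We claim that $S$ is $(\rho,4\eta)$-inflatable. We may assume that $4\eta\le\rho$.

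In case (i), apply Theorem 4.1 with $K$ the disc of radius $\rho$ about the origin. For small $c$ it gives $s\ge12\eta\ge(1+4\eta)^2-1$.

In case (ii), we have $c/\eta>1$, since every footprint contains a disc of radius $d_n$. So $\lambda=\lceil2c/\eta\rceil$ satisfies $2\le\lambda\le3c/\eta$ and $\lambda h\ge cd_n/\eta$. Before scaling, the edges of $G(S)$ have length $h<d_n$ and lie in the footprint. The complement of the footprint is connected and unbounded, so it lies in the unbounded face. Theorem 5.2 therefore applies, and $\kappa(\rho)/\lambda\ge\kappa(\rho)\eta/(3c)\ge4\eta$ for small $c$. This proves the claim.

We now show by induction that the remaining region of each tile $T$ always contains $p_T+hH$. This is true at the start. By (6.1), $\tau\le(1+4\eta)h$. By Lemma 6.1, every point of every hexagon of a permitted pattern occurs in a solution that lies entirely in the hexagons. A step on that pattern must therefore keep all of them. Thus no region ever becomes empty. □

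For optimality proofs, the theorem gives a trade-off between the size of the subproblems and the number of combinations they leave behind.

COROLLARY 6.3. *There is an absolute constant $c_1>0$ such that the following holds for all large $n$. For each row of the table and each permitted value of its parameter, there is a regular tiling with at most $3n$ tiles of diameter less than $d_n$. In this tiling, at least the stated number of combinations contain no optimal packing, yet survive all sequences of permitted steps for every $\tau\le d_n$.*

| Permitted patterns | Surviving combinations |
|---|---|
| at most $m$ tiles, $2\le m\le c_1n^{3/4}$ | $\exp(c_1\,n\,m^{-2/3}\log m)$ |
| within $w$ consecutive columns or rows, $2\le w\le c_1\sqrt n$ | $\exp(c_1\,n\,w^{-1}\log w)$ |
| footprint of area at most $c_1$ | $\exp(c_1\sqrt n\log n)$ |

*Proof.* Apply Theorem 6.2 with $\eta=cm^{-2/3}$, $\eta=c/w$, and $\eta=C/\sqrt n$, respectively. In the first case $m\le c\eta^{-3/2}$. In the second, the footprint lies in a strip of width less than $(w+2)d_n\le2cd_n/\eta$. In the third, a disc of radius $cd_n/\eta$ has area at least $\pi(c/C)^2$. □

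These tilings have $O(\sqrt n)$ columns. Growing patterns column by column, as in [11], must therefore continue through a fixed fraction of the square before the elimination is complete.

The following consequence of Oler's inequality shows that the radius in condition (ii) has the right order throughout the range of $\eta$. It also shows that the exponent $3/2$ in condition (i) cannot be raised beyond $2$.

PROPOSITION 6.4. *Let $8d_n\le\eta\le1$ and $\tau=(1+\eta)d_n$. In any admissible regular tiling, every combination contains an infeasible pattern of at most $43\eta^{-2}$ tiles lying in a square of side $10d_n/\eta$.*

*Proof.* Since $\eta\ge4\tau$, there is an integer $j$ with $\eta/(4\tau)\le j<\eta/(2\tau)$. Put $X=1/(j\tau)$, so that $2/\eta<X\le4/\eta$. Divide the unit square into $j^2$ equal squares. One of them contains the centres of at least $n/j^2$ tiles of the combination, and by (2.3)

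$$n/j^2\ge\tfrac2{\sqrt3}(1+\eta)^2X^2>\tfrac2{\sqrt3}(X+2)^2.$$

These tiles lie in a square of side $(X+1)\tau\le10d_n/\eta$. By (2.2), any $\lfloor\frac2{\sqrt3}(X+2)^2\rfloor+1\le43\eta^{-2}$ of them form an infeasible pattern. □

**6.3. Arbitrary regular tilings.** The tiles in Theorem 6.2 have aspect ratio close to $\sqrt3$, whereas [11] chooses an admissible tiling with the fewest tiles. Our last result applies to that choice too. It has a smaller exponent, and it concerns only elimination by infeasible patterns of full tiles, without propagation of remaining regions.

THEOREM 6.5. *For every $M\ge1$ there is $c_M>0$ such that the following holds for all large $n$. Consider any regular tiling with $l\le M\sqrt n$ columns and tiles of diameter less than $d_n$, and let $1\le w\le c_Mn^{1/8}$ be an integer. At least $\exp(c_Mn/w^4)$ combinations contain no optimal packing, although all their patterns within $w$ consecutive columns are feasible for $\tau=d_n$.*

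*Proof.* Put $\xi_1=ld_n/2\in(1/2,M]$, $\xi_2=\sqrt3\,\xi_1$, $R=3w$, and $\varepsilon=1/(10M^2R^4)$.

At least one of the intervals $[(1-\varepsilon)\xi_i,\xi_i]$ contains no fraction with denominator at most $R$. Otherwise, the quotient of two such fractions would be a fraction $P/Q$ with $1\le Q\le MR^2$ and $|P/Q-\sqrt3|\le2\varepsilon$. This would give $1\le|P^2-3Q^2|\le8\varepsilon Q^2<1$. Denote an interval without such fractions by $[\xi',\xi]$.

Place a triangular lattice $L$ of spacing $d_n$ so that its points lie on the vertical lines $x=i\xi/l$, $i\in\mathbb Z$. This is possible because $\xi/l$ equals $d_n/2$ or $\sqrt3d_n/2$. Let $L'$ be the image of $L$ under $(x,y)\mapsto((1-\varepsilon)x,y)$. Assign the points of $L'$ to tiles, treating the tiles as half-open. Points on the $i$th line go to column $N_i=\lfloor i\xi'\rfloor$, where columns are numbered from $0$.

Consider the lines that meet $w$ given consecutive columns. Any two distinct indices $i,j$ among them satisfy $|i-j|<w/\xi'\le R$. By the choice of the interval, $(i-j)\xi'$ and $(i-j)\xi$ lie strictly between the same two consecutive integers, and $N_i-N_j$ is one of these integers. Hence the numbers $i\xi-N_i$ differ pairwise by less than $1$. There is therefore a $\theta$ such that

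$$N_i\le i\xi+\theta<N_i+1$$

for all these indices. In other words, the corresponding points of $L+(\theta/l,0)$ lie in the same tiles as the points of $L'$. So the occupied tiles in these columns form a feasible pattern. As tiles have diameter less than $d_n$, this also shows that distinct points of $L'$ occupy distinct tiles.

The tiles that do not touch the boundary cover $[d_n,1-d_n]^2$. A fundamental cell of $L'$ has area $(1-\varepsilon)\sqrt3d_n^2/2$ and diameter $O(d_n)$. By (2.3), at least $(1+\varepsilon)n-O(\sqrt n)$ of these tiles are occupied. For small $c_M$ this is at least $n+r$, where $r=\lceil\varepsilon n/2\rceil$. They give at least $\binom{n+r}{r}\ge2^r$ combinations. Each lies in a square of side less than $1$, and so contains no optimal packing. □

## 7. Summary and future work.

We have shown that elimination by subproblems requires large subproblems, however accurately they are solved. For the tilings of Theorem 6.2, a complete optimality proof needs patterns of $\Omega(n^{3/4})$ tiles and footprints of area $\Omega(1)$, even with unlimited propagation. For every admissible regular tiling with $O(n)$ tiles, elimination by infeasible full-tile patterns needs patterns spanning $\Omega(n^{1/8})$ columns. These are bounds on subproblem size and on the number of surviving combinations. They do not bound the running time of methods that use global inequalities, or that handle many surviving combinations at once.

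Two questions remain. The first is the best exponent for the tilings with the fewest tiles. The second is whether every set of $m$ points of $\Lambda$ is $(\rho,\kappa/\sqrt m)$-inflatable, with $\kappa>0$ depending only on $\rho$. By Lemma 6.1, a positive answer would replace $n^{3/4}$ by $n$. Theorem 5.2 gives this rate for sets that surround no disc of radius larger than $O(\sqrt m)$. The rows in Proposition 4.2 can equally be placed far apart in $\Lambda$, so a proof for all sets would have to let some distances decrease.
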